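# Sparse Dimensionality Reduction at Large Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Johnson–Lindenstrauss matrix maps $n$ points from $\mathbb R^d$ to $\mathbb R^m$. Its cost per non-zero input coordinate is the number $s$ of non-zeros per column. Høgsgaard, Kamma, Larsen, Nelson and Schwiegelshohn showed that $s$ can be lowered when $d\ll n$. At distortion $1+\varepsilon$, their saving is at most a factor $O(\ln(1/\varepsilon))$.

We show that the saving becomes polynomial when a large distortion $D$ is allowed. For $d\le n$, put $k=\ln n/\ln d$ and
$$F=\frac{\ln n}{D^2}+\frac{\ln^{2/3}n\,\ln^{1/3}d}{D^{2/3}}+\ln d .$$
If $D$ and $m/\ln n$ exceed an absolute constant, the Kane–Nelson matrix achieves distortion $D$ with $s=O(\lceil F/\ln(m/\ln n)\rceil)$. Conversely, let $d<n$ be large, $D\le\ln n$ and $\ln n\le m\le d^{0.9}/k^3$. Then every matrix whose entries carry independent random signs needs $s=\Omega(F/\ln m)$ on an explicit point set. The first and third terms are necessary for all matrices. The bounds match up to constants when $m\ge\ln^{1.01}n$.

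The middle term is not necessary for all matrices. For $m\approx d^{0.85}$, and suitable $d$ that are large in terms of $k$, a construction from projective planes is polynomially better than every matrix with independent signs.

## 1 Introduction

Dimensionality reduction replaces a point set by a lower-dimensional one with approximately the same distances. We write $\|\cdot\|$ for the Euclidean norm and define the *distortion* of $A\in\mathbb R^{m\times d}$ on a finite set $X\subset\mathbb R^d$ as
$$\max_{x\ne y\in X}\frac{\|A(x-y)\|}{\|x-y\|}\Big/\min_{x\ne y\in X}\frac{\|A(x-y)\|}{\|x-y\|}.$$
It is infinite if the minimum is zero. For $n$ points, distortion $1+\varepsilon$ is possible with $m=O(\varepsilon^{-2}\ln n)$ [JL84].

Call $A$ *$s$-sparse* if each column has at most $s$ non-zeros, so that $Ax$ costs $O(s\|x\|_0)$ operations. Kane and Nelson [KN14] obtained $s=O(\varepsilon^{-1}\ln n)$ at the same $m$. Their matrix stacks $s$ independent blocks of $m/s$ rows. In each block, each column independently receives one entry $\pm1/\sqrt s$, with uniform position and sign. Nelson and Nguyen [NN13] proved a nearly matching lower bound for $d=n$.

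Høgsgaard et al. [HKL+23] studied the case $d\ll n$, motivated by large collections of documents over a fixed dictionary. They proved that
$$s=O\!\left(\varepsilon^{-1}\left(\frac{\ln n}{\ln(1/\varepsilon)}+\ln^{2/3}n\,\ln^{1/3}d\right)\right)$$
suffices. They also showed that the first term is necessary when $\varepsilon<1/4$ and $m$ is sufficiently smaller than $d$.

**Large Distortion with Few Dimensions.** One hope expressed in [HKL+23] is to make the sparsity depend on $\ln d$ in place of $\ln n$. Their lower bound excludes a complete replacement at small distortion. We ask what distortion it requires, and what can be achieved on the way.

The analyses above bound $\big|\|Ax\|^2-1\big|$ for unit vectors $x$. Once this error exceeds one, they give no lower bound on $\|Ax\|$. The best earlier upper bound we know for large $D$ is the one for constant distortion, $s=O(\lceil\ln n/\ln(m/\ln n)\rceil)$ [Coh16, Jag19].

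In the other direction, Allen-Zhu, Gelashvili and Razenshteyn [AGR15], extending Chandar [Cha10], showed that distortion $D$ on all $k$-sparse vectors requires $s\ge k/D^2$ when $m\le d/k$. This says nothing for $D\ge\sqrt k$. Recent work studies how sparse matrices contract a fixed subspace [HRT26, BBG+26]. That setting differs from ours, where the points may span all of $\mathbb R^d$.

### 1.1 Main Results

Throughout, $2\le d\le n$ and $k=\ln n/\ln d$. The letter $C$ denotes a sufficiently large absolute constant. We first bound stretching and shrinking separately.

**Theorem 1.** *Let $m\ge C\ln n$, and let $s$ divide $m$ with $800\ln d/\ln(m/\ln n)\le s\le\ln n$. For every set $X\subset\mathbb R^d$ of $n$ points, with probability $1-O(1/d)$ the Kane–Nelson matrix satisfies, for all non-zero $z\in X-X$,*
$$\frac1C\min\left\{1,\frac{s\ln(e+m\ln d/s^2)}{\sqrt{\ln n\ln d}}\right\}\le\frac{\|Az\|}{\|z\|}\le C\sqrt{1+\frac{\ln n}{s\ln(m/s)}} .$$

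Our hard instance consists of all bags of at most $K$ words:
$$X_{d,K}=\{x\in\mathbb Z_{\ge0}^d:\|x\|_1\le K\},\qquad |X_{d,K}|\le(d+1)^K.$$
A *random-sign matrix* has entries $\sigma_{ij}W_{ij}$, where the $\sigma_{ij}$ are independent uniform signs, independent of $W$. The support and magnitudes of $W$ are arbitrary and may depend on the point set. This class contains the constructions of [KN14].

**Theorem 2.** *Let $C\le d<n$ and $\ln n\le m\le d^{0.9}/k^3$. Put $K=\lfloor\ln n/\ln(d+1)\rfloor$. Let $A\in\mathbb R^{m\times d}$ be $s$-sparse with $1\le s\le m$, let $D$ be its distortion on $X_{d,K}$, and put*
$$\tau=\max\{1,\ s\ln(em/s)/\ln d\}.$$

*(a) For every such $A$, we have $D=\Omega(\sqrt{k/\tau})$ and $s\ln(3eDm/s)\ge\ln d$.*

*(b) If $A$ is a random-sign matrix, then $D=\Omega(k/\tau^{3/2})$ with probability at least $0.99$.*

Part (a) adapts arguments from [NN13, HKL+23]. Theorem 1 and part (b) are the main new ingredients of the following tradeoff, with $F$ as in the abstract.

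**Corollary 3.** *Let $D\ge C$ and $m\ge C\ln n$. A Kane–Nelson matrix with at most $m$ rows and*
$$s=O\big(\lceil F/\ln(m/\ln n)\rceil\big)$$
*has distortion at most $D$ on any given $n$ points with probability $1-O(1/d)$.*

*Suppose also that $D\le\ln n$ and that $n,d,m$ satisfy the hypotheses of Theorem 2. Then a random-sign matrix with distortion at most $D$ on $X_{d,K}$, with probability above $0.01$, needs $s=\Omega(F/\ln m)$. With the middle term of $F$ removed, this lower bound holds for all matrices.*

The tradeoff has three regimes.

| Distortion | Dominant term of $F$ | Lower bound applies to |
|---|---|---|
| $C\le D\le k^{1/4}$ | $\ln n/D^2$ | all matrices |
| $k^{1/4}\le D\le k$ | $\ln^{2/3}n\,\ln^{1/3}d/D^{2/3}$ | random-sign matrices |
| $k\le D\le\ln n$ | $\ln d$ | all matrices |

In particular, $O(\ln d)$ non-zeros per column give distortion $O(\ln n/\ln d)$ with $O(\ln n)$ rows. The monomial $\ln^{2/3}n\ln^{1/3}d$ also appears in [HKL+23], where it comes from balancing parameters. We do not claim that it is necessary at distortion $1+\varepsilon$.

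The two bounds of the corollary match up to constants for $m\ge\ln^{1.01}n$, and always differ by at most a factor $O(\ln\ln n)$. The theorems themselves are sharper. Where both apply, they match for all matrices whenever $s\ge\sqrt{\ln n\ln d}$, even at $m=\Theta(\ln n)$.

**Arbitrary Signs.** The restriction in Theorem 2(b) cannot be dropped.

**Theorem 4.** *Let $k,s$ be positive integers with $Ck^{2/5}\le s\le k$. For infinitely many $d$, with $n=d^k$ and $m=\lfloor d^{0.85}\rfloor$, there is a distribution over $s$-sparse $m\times d$ matrices that has distortion $O(\sqrt{k/s})$ on any given $n$ points with probability $1-O(1/n)$.*

Here $\tau=\Theta(s)$, so this distortion is optimal among all matrices by Theorem 2(a). At $s=\Theta(k^{2/5})$ it is $\Theta(k^{3/10})$, whereas random-sign matrices incur $\Omega(k^{2/5})$.

For very sparse matrices, however, no choice of signs helps much.

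**Theorem 5.** *Let $d$ be sufficiently large in terms of $K$, and let $m\le d^{0.9}$. Every $s$-sparse $m\times d$ matrix has distortion at least $K/\exp(C\ln^3(2s))$ on $X_{d,K}$.*

In this range, constant sparsity forces distortion $\Omega(K)$, where the argument of [AGR15] gives $\Omega(\sqrt K)$.

We do not determine the optimum over all matrices throughout the middle regime. We also do not treat $m=o(\ln n)$, which becomes possible as $D$ grows.

## 2 Technical Overview

**Two Sources of Distortion.** By pigeonhole, many columns nearly agree on some set of about $\ln d/\ln(em/s)$ rows. A column therefore behaves like $\tau$ pieces, each with many near-copies in other columns.

Adding $k$ columns that share a piece stretches a vector by $\sqrt{k/\tau}$. This is the effect used in [HKL+23].

Alternatively, we can cancel each piece of one column by averaging $k/\tau$ columns that contain it. With independent signs, the other entries of those columns leave a residual of norm only $\tau/\sqrt k$. Tree vectors that cancel one entry at a time appear in [GMM22, HRT26]. Cancelling whole pieces produces the factor $\ln d$ and needs no assumption on how supports overlap.

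Together, the two effects give $D^2\approx(1+k/\tau)(1+k/\tau^2)$. Solving for $\tau$ gives the three terms of $F$.

**The Upper Bound.** We must show that no vector in $X-X$, sparse or dense, shrinks much more. Bounding the images of a head and a tail separately fails, because the tail may be stretched by a large factor.

We instead construct $u$ with $\|u\|\le1$ and $\langle u,Ax\rangle$ large. As in the analysis of expanders in [BGI+08], each row is assigned to the largest coordinate of $x$ that uses it. The interference from smaller coordinates is then a martingale. A first choice of $u$ shows that $\|Ax\|$ controls a mixed $\ell_1/\ell_2$ quantity $\kappa$. A second choice recovers $\|x\|$ with an error proportional to $\kappa$.

**Beating Independent Signs.** We index the entries of a column by the points and lines of a projective plane. Columns that share a line entry are forced to share all of its point entries. An attempt to cancel the line entries then overshoots each point entry by a large factor. Goaoc et al. [GMP+15] used this feature of projective spaces to force large coefficients in inclusion–exclusion formulas. Their upper bound on such formulas, combined with a theorem of Füredi, gives Theorem 5.

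## 3 Sparsity Upper Bound

We prove Theorem 1. We may assume $d\ge16$, since the probability bound is vacuous for bounded $d$. Put $p=\ln n$, $B=m/s$, $\lambda=\ln(e+m\ln d/s^2)$, and
$$h=\lceil200p/s\rceil,\qquad \ell=\min\{h,\lfloor k\rfloor\},\qquad \eta=\sqrt{\frac{\ln d}{m}}+\frac{\ln d}{s\lambda}.$$
Then $200p\le hs\le400p$.

There are at most $n^2$ normalized differences. We can therefore afford failure probability $O(n^{-3})$ for each fixed unit vector $x$, and $O(1/d)$ for events that do not depend on $x$.

**Notation.** The vector $x_{head(r)}$ keeps the $r$ entries of $x$ of largest magnitude, or all entries if $r\ge d$. We put $x_{tail(r)}=x-x_{head(r)}$. Sums over coordinates stop at $d$.

The proofs of Lemmas 6–8 are deferred to the appendix.

**Lemma 6.** *With probability at least $1-n^{-3}$, $\|Ax\|^2\le16+24p/(s\ln B)$.*

**Lemma 7.** *With probability at least $1-n^{-3}$, $\|x_{tail(h)}\|\le4\|Ax\|$.*

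Lemma 6 is the upper estimate in Theorem 1. The rest of the section proves the lower estimate.

An *ordering* is a sequence of distinct column indices, each with a sign. Let $b_1,b_2,\dots$ be the corresponding signed columns of $A$. Obtain $\tilde b_j$ from $b_j$ by zeroing its entries in rows used by $b_1,\dots,b_{j-1}$. We call the zeroed entries *collisions*. Their fraction is $c_j=1-\|\tilde b_j\|^2$.

A *weight vector* satisfies $w_1\ge w_2\ge\dots\ge0$, $\|w\|\le1$, and $w_j=0$ for $j>h$. For such a vector define
$$Y_j=\Big\langle\sum_{i<j}w_i\tilde b_i,\ b_j\Big\rangle .$$
Only collisions contribute to $Y_j$, so $|Y_j|\le c_j\|w\|_\infty$.

**Lemma 8.** *Fix an ordering, a weight vector $w$ and a real vector $v$. Let $V,M,L>0$ with $V\ge\|v\|^2/m$ and $M\ge\|v\|_\infty\|w\|_\infty/s$. With probability at least $1-e^{-L}$,*
$$-\sum_jv_jY_j\le2\sqrt{VL}+\frac{2ML}{\ln(e+M^2L/V)} .$$

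We use two events that do not depend on $x$.

- $\mathcal E_1$: for every ordering and every $r\le h$, $\sum_{j\le r}c_j\le r/4$.
- $\mathcal E_2$: for every ordering, every weight vector with entries in $\frac1d\mathbb Z$, and every $r$, $-\sum_{j\le r}Y_j\le10\eta r$.

**Claim 9.** $\Pr[\mathcal E_1\cap\mathcal E_2]\ge1-O(1/d)$.

*Proof.* Fix $r\le h$ ordered columns and expose their $rs$ entries in turn. Each is a collision with conditional probability at most $r/B\le400p/m$. Hence more than $rs/4$ collisions occur with probability at most
$$2^{rs}(400p/m)^{rs/4}\le(p/m)^{rs/8}\le d^{-100r}.$$
Summing over the at most $d^r$ sequences and over $r$ handles $\mathcal E_1$.

The sum $\sum_{j\le r}Y_j$ involves only the first $r$ indices, signs and weights. There are at most $(2d(d+1))^r\le d^{4r}$ choices of these. For each, Lemma 8 with $V=r/m$, $M=1/s$ and $L=5r\ln d$ gives the required inequality except with probability $d^{-5r}$. Summing again handles $\mathcal E_2$. ∎

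We repeatedly use summation by parts in the following form. If $v_1\ge\dots\ge v_r\ge0$ and $\sum_{j\le i}y_j\le\gamma i$ for all $i\le r$, then
$$\sum_{j\le r}v_jy_j\le\gamma\sum_{j\le r}v_j.\tag{1}$$

Now fix $x$ and use the ordering given by its signs and decreasing magnitudes. After renaming, $Ax=\sum_jx_jb_j$ with $x_1\ge x_2\ge\dots\ge0$.

The $\tilde b_j$ have disjoint supports, so $u=\sum_jw_j\tilde b_j$ has norm at most one. Also $\langle\tilde b_i,b_j\rangle=0$ for $i>j$. On $\mathcal E_1$, inequality (1) therefore gives, for every weight vector,
$$\|Ax\|\ge\langle u,Ax\rangle=\sum_jw_jx_j(1-c_j)+\sum_jx_jY_j\ge\tfrac34\langle w,x\rangle+\sum_jx_jY_j.\tag{2}$$

Define
$$\alpha=\|x_{head(\ell)}\|_1/\sqrt\ell,\qquad\beta=\|x_{tail(\ell)}\|,\qquad\kappa=\alpha+\beta.$$

**Claim 10.** *Outside an event of probability $2n^{-3}$, the event $\mathcal E_1$ implies $\kappa\le32\|Ax\|$.*

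*Proof.* Take $w_j=1/(2\sqrt\ell)$ for $j\le\ell$, take $w_j=x_j/(2\kappa)$ for $\ell<j\le h$, and take $w_j=0$ otherwise. This is a weight vector, because $x_j\le\kappa/\sqrt\ell$ for $j>\ell$.

By (1) and $|Y_j|\le c_j/(2\sqrt\ell)$, we have $\sum_{j\le\ell}x_j|Y_j|\le\alpha/8$. Put $Z=\sum_{j>\ell}x_jY_j$. Then (2) gives
$$\|Ax\|\ge\frac14\left(\alpha+\frac{\beta^2-\|x_{tail(h)}\|^2}{\kappa}\right)+Z\ge\frac\kappa8-\frac{\|x_{tail(h)}\|}4+Z.$$
The last step uses $\alpha+\beta^2/\kappa\ge(\alpha^2+\beta^2)/\kappa\ge\kappa/2$ and $\|x_{tail(h)}\|\le\kappa$.

Apply Lemma 8 with $V=\kappa^2/m$, $M=\kappa/(s\ell)$ and $L=3p$. It gives
$$-\frac Z\kappa\le2\sqrt{\frac{3p}m}+\frac{6p}{s\ell\ln(e+3mp/(s\ell)^2)} .$$
The first term is at most $1/32$, since $m/p$ is large. For the second term there are two cases.

- If $\ell=h$, it is at most $6/200<1/32$.
- Otherwise $\ell\ge k/2$. Since $s\ell\le400p$, the logarithm is at least $\frac12\ln(m/p)$. The term is then at most $24\ln d/(s\ln(m/p))\le24/800<1/32$.

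Thus $\kappa/16\le\|Ax\|+\|x_{tail(h)}\|/4$, and Lemma 7 completes the proof. ∎

*Proof of Theorem 1.* Assume $\mathcal E_1\cap\mathcal E_2$ and the conclusions of Lemma 7 and Claim 10. We apply (2) a second time. For $j\le h$, let $w_j$ be $x_j$ rounded down to a multiple of $1/d$. Then
$$\langle w,x\rangle\ge1-\|x_{tail(h)}\|^2-\|x\|_1/d\ge\tfrac34-4\|Ax\|.$$

Put $r=\lfloor k\rfloor\ge\ell$. By Cauchy–Schwarz,
$$\|x_{head(r)}\|_1\le\sqrt\ell\,\alpha+\sqrt r\,\beta\le\sqrt k\,\kappa.$$
So $\mathcal E_2$ and (1) give $-\sum_{j\le r}x_jY_j\le10\eta\sqrt k\,\kappa$.

For $j>r$ we have $x_j\le\|x_{head(r)}\|_1/r\le2\kappa/\sqrt k$. Apply Lemma 8 with $V=\kappa^2/m$, $M=2\kappa/(s\sqrt k)$ and $L=3k\ln d$. Except with probability $n^{-3}$, it gives $-\sum_{j>r}x_jY_j\le12\eta\sqrt k\,\kappa$.

Substituting into (2) and using Claim 10,
$$\tfrac9{16}\le4\|Ax\|+22\eta\sqrt k\,\kappa\le(4+704\eta\sqrt k)\|Ax\|.$$
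Finally, $\eta\sqrt k\le1+\sqrt{p\ln d}/(s\lambda)$. A union bound over the normalized differences proves the theorem. ∎

## 4 Sparsity Lower Bound

We prove Theorem 2. Write $X=X_{d,K}$ and note that $k/4\le K\le k$. An integer vector belongs to $X-X$ whenever its positive and negative parts both have $\ell_1$ norm at most $K$.

A zero column gives infinite distortion. Otherwise, rescale $A$ so that at least $d/2$ columns are *long*, with norm at least one, and at least $d/2$ are *short*, with norm at most one. This does not depend on the signs of the entries.

The first lemma is a simplified form of the signature argument of [NN13, HKL+23].

**Lemma 11.** *Let $1\le t\le s\le m$ be integers with $d\ge4sK(3em/s)^t$. Then some non-zero $z\in X$ satisfies $\|Az\|^2\ge\frac{Kt}{8s}\|z\|^2$.*

*Proof.* For a long column $a$, fix $s$ rows containing its support, and let $T$ be a uniform $t$-subset of them. The ratio $\|a_T\|^2/\|a\|^2$ lies in $[0,1]$ and has mean $t/s$. It is therefore at least $t/(2s)$ with probability at least $t/(2s)$.

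By averaging, a single $t$-set $T\subseteq[m]$ satisfies $\|a_T\|^2\ge t/(2s)$ for at least
$$\frac d2\cdot\frac t{2s}\cdot\binom st\Big/\binom mt\ge\frac d{4s}\Big(\frac s{em}\Big)^t\ge3^tK$$
columns. The unit sphere of $\mathbb R^T$ has a $1$-net of size at most $3^t$, and unit vectors at distance at most one have inner product at least $1/2$. Hence some unit vector $w$ has $\langle a,w\rangle\ge\sqrt{t/(8s)}$ for $K$ columns $a$. Let $z$ be the indicator vector of these columns. ∎

From now on put
$$\Lambda=\ln(em/s),\qquad t=\min\Big\{s,\Big\lceil\frac{\ln d}{100\Lambda}\Big\rceil\Big\},\qquad g=\lceil s/t\rceil\le200\tau.$$
If $t\ge2$, then $\Lambda t\le(\ln d)/50$.

The hypothesis of Lemma 11 holds for this $t$. When $t=1$, it reads $d\ge12emK$. When $t\ge2$, it follows from $(3e^\Lambda)^t\le e^{3\Lambda t}\le d^{0.06}$ and $sK\le d^{0.9}$.

**Lemma 12.** *If $A$ is a random-sign matrix, then with probability at least $0.99$ some non-zero $z\in X-X$ satisfies $\|Az\|\le26(g/\sqrt K)\|z\|$.*

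We deduce the theorem before proving this lemma.

*Proof of Theorem 2.* Comparing Lemma 11 with a short column gives $D\ge\sqrt{K/(8g)}$. Comparing it with Lemma 12 gives $D=\Omega(K/g^{3/2})$, which is (b).

For the remaining inequality, let $\rho$ be the minimum in the definition of distortion. At least $d/\binom ms$ columns are supported in one set of $s$ rows. These have norm at most $D\rho$ and pairwise distance at least $\sqrt2\rho$. Comparing volumes, there are at most $(1+\sqrt2D)^s$ of them. Thus $d\le(3eDm/s)^s$. ∎

*Proof of Lemma 12.* Condition on the magnitudes of all entries. If $g>\sqrt K$, a short column suffices, so assume $g\le\sqrt K$.

Split the support of every short column into $g$ parts of size at most $t$. Write the column accordingly as $a_j=a_j^{(1)}+\dots+a_j^{(g)}$.

Partition the $t$-sparse vectors in the unit ball of $\mathbb R^m$ into at most $\binom mt(5\sqrt K)^t$ cells of diameter at most $1/\sqrt K$. The *$i$-th type* of column $j$ is the cell containing the entrywise absolute value of $a_j^{(i)}$.

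Put $N=1000\cdot2^tK$. Call a short column *rare* if, for some $i$, at most $gN$ short columns have its $i$-th type. The number of rare columns is at most
$$g^2N\binom mt(5\sqrt K)^t\le1000K^2\binom mt(10\sqrt K)^t.\tag{3}$$
For $t=1$ this is at most $10^4d^{0.9}$.

For $t\ge2$, we have $s\le t\sqrt K\le\sqrt K\ln d$ and $m\ge K\ln d$, so $\sqrt K\le e^\Lambda$. Also $em/t\le e^\Lambda\sqrt K$. Hence (3) is at most
$$1000K^2(10Ke^\Lambda)^t\le1000K^2e^{6\Lambda t}\le1000d^{0.72}.$$
In both cases fewer than $d/2$ columns are rare.

Fix a short column $j_0$ that is not rare. Greedily choose disjoint sets $P_1,\dots,P_g$ of $N$ other short columns each, such that every column of $P_i$ has the same $i$-th type as $j_0$.

Expose the signs of $a_{j_0}$. For $j\in P_i$, expose only the signs of $a_j^{(i)}$. Say that $j$ *matches* if $a_j^{(i)}$ and $a_{j_0}^{(i)}$ have equal signs wherever both are non-zero. A matching column satisfies $\|a_j^{(i)}-a_{j_0}^{(i)}\|\le1/\sqrt K$.

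Given $a_{j_0}$, columns match independently, each with probability at least $2^{-t}$. By Chebyshev's inequality, $P_i$ has fewer than $K$ matches with probability at most $1/(500K)$. So, except with probability $1/500$, we can choose a set $S_i\subseteq P_i$ of $\nu=\lfloor K/g\rfloor$ matches for every $i$. Put
$$z=\nu e_{j_0}-\sum_i\sum_{j\in S_i}e_j\in X-X.$$
Then
$$Az=\sum_i\sum_{j\in S_i}\big(a_{j_0}^{(i)}-a_j^{(i)}\big)-\sum_i\sum_{j\in S_i}\big(a_j-a_j^{(i)}\big).$$
The first sum has norm at most $\sqrt K$. The second involves only unexposed signs, so its expected squared norm is at most $K$. Its norm is therefore at most $12\sqrt K$ except with probability $1/144$. Since $\|z\|\ge\nu\ge K/(2g)$ and $1/500+1/144<0.01$, the lemma follows. ∎

*Proof of Corollary 3.* Note that $F/\ln d=k/D^2+(k/D)^{2/3}+1$.

For the upper bound, assume again that $d\ge16$. Put $\mu=\ln(m/\ln n)$ and $s=\lceil C'F/\mu\rceil$, where $C'$ is a large constant. Since $F\le3\ln n$, we have $s\le\ln n$ once $m/\ln n$ is large enough. Round $m$ down to a multiple of $s$, which changes $\mu$ by at most $\ln2$.

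We have $\ln(m/s)\ge\mu$. If $s^2\le\ln n\ln d$, then also $\ln(e+m\ln d/s^2)\ge\mu$. Otherwise the minimum in Theorem 1 equals one. With $y=s\mu/\ln d\ge1$, the squared distortion is thus
$$O\big((1+k/y)(1+k/y^2)\big)=O(1+k/y+k^2/y^3)=O(1+D^2/C').$$
This is at most $D^2$ when $C'$ and $D$ are large enough.

For the lower bound, $D\le m$ and the second inequality of Theorem 2(a) give $s\ln m=\Omega(\ln d)$. Consequently $s\ln m=\Omega(\tau\ln d)$. Theorem 2 gives $\tau=\Omega(k/D^2)$ for all matrices, and $\tau=\Omega((k/D)^{2/3})$ for random-sign matrices. ∎

## 5 Arbitrary Signs

### 5.1 A Construction from Projective Planes

We prove Theorem 4. Choose a power of two $q$ with $s/24\le q^2\le s/6$. Put $Q=q^2+q+1$ and $K'=120k$. Since $s\ge Ck^{2/5}$, we have
$$q\ge512,\qquad200(q+1)K'\le q^2Q^2/16.\tag{4}$$

The one- and two-dimensional subspaces of $\mathbb F_q^3$ are called *points* and *lines*. There are $Q$ of each. A line contains $q+1$ points, and a point lies on $q+1$ lines. Let $N$ be a multiple of five, large in terms of $k$, and put $d=q^{12N/5}$.

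**Claim 13.** *There are distinct linear maps $M_1,\dots,M_d:\mathbb F_q^3\to\mathbb F_q^N$ such that, for $1\le r\le K'$, the images of any $r$ of them span a space of dimension greater than $r/2$.*

*Proof.* Sample $6d$ independent uniform $N\times3$ matrices. If $r$ of them span dimension at most $r/2$, then at least $5r/2$ of their $3r$ columns lie in the span of the preceding columns. This has probability at most $8^rq^{-5r(N-3K')/2}$.

The union bound is $\sum_{r\ge1}(48q^{7.5K'-N/10})^r<1$. In a successful sample no matrix occurs six times, so it contains $d$ distinct matrices. ∎

Define a real matrix $G$ with a row $(U,f)$ for every point or line $U$ and every linear map $f:U\to\mathbb F_q^N$. Column $j$ has

- entry $1$ in row $(L,M_j|_L)$ for each line $L$;
- entry $1/q$ in row $(P,M_j|_P)$ for each point $P$.

All other entries are zero. The sparsity is $2Q\le s$, and all columns have squared norm $Q(1+q^{-2})$. There are at most $2Qd^{5/6}$ rows, which we pad to $m$ with zero rows. Columns that share a row agree on some point. Each column therefore shares rows with at most $Qq^{2N}\le d^{0.9}$ columns, itself included.

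**Claim 14.** *In any ordering of $r\le K'$ columns of $G$, there are at most $200(q+1)r$ collisions in point rows and at most $400r$ in line rows.*

*Proof.* We first show that every non-empty set of $r\le K'$ columns has a member that shares fewer than $200(q+1)$ point rows with the others.

Suppose not. For each member, assign each of its shared points to one other member that agrees with it there, called a partner. Distinct maps agree on at most $q+1$ points, so a partner receives at most $q+1$ points.

Run three independent rounds, in each of which every member is selected independently with probability $1/36$. Fix a member $M$, and let $U\subseteq\mathbb F_q^3$ be the span of the points assigned to its selected partners.

While $U$ is a proper subspace, it contains at most $q+1$ points, so at least $199$ partners have an assigned point outside $U$. A round then fails to enlarge $U$ with probability at most $(35/36)^{199}<1/200$. If $U=\mathbb F_q^3$ at the end, the image of $M$ lies in the span of the selected images.

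All images are thus spanned by those of the selected members and those of the members for which $U$ remains proper. Taking expectations, their span has dimension at most $3r(3/36+3/200)<r/2$. This contradicts Claim 13.

The member we have found also shares fewer than $400$ line rows. Indeed, $400$ shared lines would give at least $400(q+1)-\binom{400}2\ge200(q+1)$ shared points.

Remove such members one at a time and reverse the order. The stated bounds hold in that order, and the numbers of collisions do not depend on the order. ∎

**Lemma 15.** *Every $K'$-sparse unit vector $z$ satisfies $\sqrt Q/6\le\|Gz\|\le O(\sqrt{Q+K'})$.*

*Proof.* Restrict $G$ to the support of $z$, ordered by decreasing $|z_j|$.

For the upper bound, split the restricted matrix into three parts. The line entries that are not collisions form orthogonal columns of norm at most $\sqrt Q$. The other line entries have Frobenius norm at most $\sqrt{400K'}$. The point entries have Frobenius norm at most $\sqrt{2K'}$.

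For the lower bound, let $y_{j,U}$ be the sum of $z_i$ over all $i$ with $M_i|_U=M_j|_U$. For each $j$ and each point $P$,
$$qz_j=\sum_{L\supset P}y_{j,L}-y_{j,P}+\sum_{i:\ \ker(M_i-M_j)=P}z_i.\tag{5}$$
To check this, compare coefficients on the right. The coefficient of $z_j$ is $(q+1)-1$. If $i\ne j$ agrees with $j$ on $P$, then the kernel is either $P$ or one line through $P$, and in both cases $z_i$ cancels.

Let $I$ be the set of pairs $(j,P)$ such that $j$ is the first column to use row $(P,M_j|_P)$. Multiply (5) by $z_j$ and sum over $I$. We estimate the three resulting parts.

*The left side.* Claim 14 applies to every prefix of the ordering, and $200(q+1)\le Q/2$. By (1), the left side is at least $qQ/2$.

*The terms involving $y$.* If $(j,P)\in I$ and $L\supset P$, then $j$ is also the first to use row $(L,M_j|_L)$. These terms therefore equal $\langle u,Gz\rangle$, where $u$ has magnitude at most $(q+1)|z_j|$ in each row first used by $j$, and is zero in unused rows. Hence $\|u\|\le(q+1)\sqrt{2Q}$.

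*The last sum.* This equals $z^\top Ez$ for a zero-one matrix $E$. An entry $E_{ji}=1$ determines a collision of column $i$ in a point row, and that collision determines $j$. So $\|E\|_F^2\le200(q+1)K'$, and (4) gives $|z^\top Ez|\le qQ/4$.

Altogether, $qQ/4\le(q+1)\sqrt{2Q}\,\|Gz\|$, which gives the lower bound. ∎

It remains to pass from sparse vectors to arbitrary point sets. We use one random sign per column, as in [KW11], together with a random permutation.

*Proof of Theorem 4.* Normalize the columns of $G$, permute them uniformly, and multiply each by an independent sign. Call the result $A$, with columns $a_j$. Two columns are *adjacent* if they share a row.

Fix a unit vector $x$, and let $H$ index its $r=\lfloor d^{0.02}\rfloor$ largest entries. Consider the adjacency graph on the distinct columns indexed by $H$.

The non-isolated vertices can be partitioned into stars, each with at least one leaf. If there are at least $K'$ such vertices, there are $y=60k$ distinct leaves, each adjacent to its centre. There are at most $r^{2y}$ choices of these pairs. Exposing the centres first, the total probability is at most
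$$r^{2y}(2d^{-0.1})^y\le d^{-0.05y}=n^{-3}.$$
Outside this event, apply Lemma 15 to the non-isolated coordinates. The isolated columns are unit vectors orthogonal to all other columns in $H$. We obtain
$$\tfrac1{72}\|x_H\|^2\le\|Ax_H\|^2\le O(k/s)\|x_H\|^2.\tag{6}$$

For a fixed column $c$ of $G$, let $S_c$ be the sum of $x_j^2$ over those $j\notin H$ that the permutation sends to a column adjacent to $c$. Any $i$ given indices are all sent to such columns with probability at most $d^{-0.1i}$. Since $rx_j^2\le1$ for $j\notin H$, expanding the product gives
$$\mathbb E\,e^{rS_c}\le\prod_{j\notin H}\big(1+2rx_j^2d^{-0.1}\big)\le2.$$
Thus $S_c\le4\ln n/r$ for all $c$, except with probability $2n^{-3}$. Condition on such a permutation.

The difference
$$\|Ax\|^2-\|Ax_H\|^2-\|x-x_H\|^2$$
is the sum of $x_ix_j\langle a_i,a_j\rangle$ over $i\ne j$ not both in $H$. It is a quadratic form in the column signs, with zero diagonal and squared Frobenius norm at most $2\max_cS_c$.

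By the Hanson–Wright inequality [HW71], such a form is at most $O(L)$ times its Frobenius norm in absolute value, except with probability $2e^{-L}$, for $L\ge1$. Take $L=3\ln n$. The difference is then $O(\ln^{3/2}n/\sqrt r)$, which tends to zero as $d$ grows with $k$ fixed.

With (6), this gives $1/100\le\|Ax\|^2\le O(k/s)$ except with probability $O(n^{-3})$. A union bound completes the proof. ∎

### 5.2 A Lower Bound for All Matrices

A *sunflower* with kernel $J$ is a family of sets whose pairwise intersections all equal $J$. Its *petals* are its members with $J$ removed. We use two published results.

**Theorem 16** (Füredi [Für83]). *For all $r,N$ there is $c(r,N)>0$ with the following property. Every finite family $\mathcal F$ of $r$-sets has a subfamily $\mathcal G$ with $|\mathcal G|\ge c(r,N)|\mathcal F|$, in which every intersection of two distinct members is the kernel of a sunflower with $N$ members from $\mathcal G$.*

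**Theorem 17** (Goaoc et al. [GMP+15, Theorem 1.1], special case). *Let a set $T$ of at most $s$ elements be the union of at most $s$ sets. Then $\mathbf 1_T=\sum_{i=1}^R\epsilon_i\mathbf 1_{J_i}$, where $\epsilon_i=\pm1$, each $J_i$ is an intersection of one or more of those sets, and $R\le\exp(O(\ln^3(2s)))$.*

*Proof of Theorem 5.* We may assume $s\le\min\{K,m\}$. Normalize $A$ as in Section 4. Lemma 11 with $t=1$ gives a vector stretched by at least $\sqrt{K/(8s)}$. It remains to find a non-zero $z\in X-X$ with
$$\|Az\|\le\exp(O(\ln^3(2s)))\,\|z\|/\sqrt K.$$

Round the entries of short columns towards zero, to multiples of $K^{-2}$. Each column moves by at most $1/K$. Encode a rounded column as its set of pairs (row, non-zero value). The ground set has at most $2K^2m$ elements.

If two short columns have the same encoding, their difference has norm at most $2/K$, and we are done. Otherwise, at least $d/(2K+2)$ distinct encodings have a common size $r\le s$. Apply Theorem 16 to them with $N=5K^4$.

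For large $d$ we have $|\mathcal G|>2K^2m$. Hence some $T\in\mathcal G$ has no element that belongs to $T$ alone. So $T$ is the union of at most $s$ sets $T\cap T'$ with $T'\in\mathcal G\setminus\{T\}$. Apply Theorem 17 to this union.

Each resulting $J_i$ is the kernel of a sunflower with $N$ members. Indeed, suppose that $J$ is such a kernel and $T'\in\mathcal G$. Since $N>r$, some member $T''$ of the sunflower has a petal disjoint from $T'$. Then $J\cap T'=T''\cap T'$ is again such a kernel, and we conclude by induction.

If $R>\sqrt K/2$, a short column suffices. Otherwise put $\nu=\lfloor K/(R+1)\rfloor\ge K/(4R)$. From the sunflower of each $J_i$, greedily choose a set $S_i$ of $\nu$ members. We require all chosen members to be distinct and different from $T$, and their petals to occupy disjoint sets of rows.

This is possible. Earlier petals occupy at most $K^2$ rows, and these rows exclude at most $2K^4$ members of the current sunflower. Distinctness excludes at most $K$ more.

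Identify encodings with their column indices and put
$$z=\nu e_T-\sum_i\epsilon_i\sum_{j\in S_i}e_j.$$
Then $\|z\|_1\le K$ and $\|z\|\ge\nu$. Under the rounded matrix, the kernels cancel the contribution of $T$ exactly. What remains is a signed sum of at most $K$ orthogonal petals, each of norm at most one. Undoing the rounding,
$$\|Az\|\le\sqrt K+1\le\frac{8R}{\sqrt K}\|z\|.\qquad∎$$

## A Proofs of Lemmas 6–8

We use the notation of Section 3. Let $S$ be one block of $\sqrt s\,A$, so that $s\|Ax\|^2$ is a sum of $s$ independent copies of $\|Sx\|^2$. Let $g$ be a standard Gaussian vector in $\mathbb R^B$.

*Proof of Lemma 6.* Consider the Orlicz norm
$$\psi(v)=\inf\Big\{a>0:\ \frac1B\sum_re^{v_r^2/a^2}\le2\Big\}.$$
For $i\ge1$ it satisfies $\frac1B\sum_rv_r^{2i}\le i!\,\psi(v)^{2i}$. Expanding $\cosh$ and using $\binom{2i}i\ge2^i$ gives $\frac1B\sum_r\cosh(yv_r)\le e^{y^2\psi(v)^2/2}$. Therefore
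$$\mathbb E\,e^{\theta\|Sx\|^2/2}=\mathbb E_g\prod_j\frac1B\sum_r\cosh(\sqrt\theta\,x_jg_r)\le\mathbb E_g\,e^{\theta\psi(g)^2/2}.$$

For $y_r\ge0$ we have $\sum_r(e^{y_r}-1)\le e^{\sum_ry_r}-1$. It follows that $\psi(v)\le\|v\|/\sqrt{\ln B}$, so $\psi$ is $1/\sqrt{\ln B}$-Lipschitz.

Since $\mathbb E(e^{g_1^2/4}-1)=\sqrt2-1<1/2$, Markov's inequality shows that the median of $\psi(g)$ is at most two. By Gaussian concentration, $Z=\max\{\psi(g)-2,0\}$ satisfies $\Pr[Z>z]\le B^{-z^2/2}$.

Take $\theta=\frac14\ln B$. Then $\mathbb E\,e^{\theta Z^2}\le2$. As $\psi(g)^2/2\le4+Z^2$, we get $\mathbb E\,e^{\theta\|Sx\|^2/2}\le2B\le B^2$. Multiplying over the blocks and applying Markov's inequality,
$$\Pr\Big[\tfrac18s\ln B\,\|Ax\|^2>2s\ln B+3p\Big]\le n^{-3}.\qquad∎$$

*Proof of Lemma 7.* We may assume that $x$ has more than $h$ non-zeros. Choose $\theta>0$ with $\sum_j\min\{1,\theta x_j^2\}=h$. Every entry outside the $h$ largest has $\theta x_j^2<1$, so
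$$\theta\|x_{tail(h)}\|^2\le h.$$

Put $W=\sum_j\sin^2(\sqrt\theta\,x_jg_1)$. Using $|\cos y|\le1-\frac12\sin^2y$ and the independence of the $g_r$,
$$\mathbb E\,e^{-\theta\|Sx\|^2/2}=\mathbb E_g\prod_j\frac1B\sum_r\cos(\sqrt\theta\,x_jg_r)\le\big(\mathbb E\,e^{-W/(2B)}\big)^B.$$

The variable $\sin^2(ag_1)$ has mean $(1-e^{-2a^2})/2\ge0.4\min\{1,a^2\}$. Its $L_2$ norm is at most $\sqrt3\min\{1,a^2\}$. Hence $\mathbb EW\ge0.4h$ and $\mathbb EW^2\le3h^2$. Since $h/B\le400p/m\le1/4$,
$$\mathbb E\,e^{-W/(2B)}\le1-\frac h{5B}+\frac{3h^2}{8B^2}\le e^{-h/(10B)}.$$

Multiplying over the blocks gives $\mathbb E\,e^{-\theta s\|Ax\|^2/2}\le e^{-hs/10}$. Thus
$$\Pr[\theta\|Ax\|^2\le h/10]\le e^{-hs/20}\le n^{-3}.$$
Outside this event, $\|x_{tail(h)}\|^2\le10\|Ax\|^2$. ∎

*Proof of Lemma 8.* This is the standard Bennett–Freedman argument. Condition on $b_1,\dots,b_{j-1}$. The vector $u'=\sum_{i<j}w_i\tilde b_i$ is then fixed, with $\|u'\|\le1$ and $\|u'\|_\infty\le\|w\|_\infty/\sqrt s$.

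The variable $v_jY_j$ is a sum of $s$ independent symmetric terms, each of magnitude at most $M$. Their variances sum to $v_j^2\|u'\|^2/m\le v_j^2/m$. For $|y|\le M$ we have
$$\cosh(\theta y)\le1+(y/M)^2(\cosh(\theta M)-1).$$
Applying this to the columns in turn,
$$\mathbb E\exp\Big(-\theta\sum_jv_jY_j\Big)\le\exp\Big(\frac V{M^2}(\cosh(\theta M)-1)\Big).$$

Put $\rho=M^2L/V$ and choose $\theta>0$ with $\cosh(\theta M)=1+\rho$. By Markov's inequality, except with probability $e^{-L}$,
$$-\sum_jv_jY_j\le\frac{2ML}{\operatorname{arccosh}(1+\rho)}.$$
The denominator is at least $\sqrt\rho$ when $\rho\le1$, and at least $\ln(e+\rho)$ when $\rho\ge1$. These two cases give the two terms of the lemma. ∎
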